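# A Dimension-Independent Stability Theorem for Optimal Matching and the Cross-Match Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-match statistic estimates the Henze–Penrose divergence from an optimal matching of a pooled sample. It was proposed as a dimension-independent estimator, under the assumption that inserting two points barely changes it. We show that this assumption is false, and that in high dimension the variance of the estimator need not tend to zero. We then prove that a small random perturbation of the matching problem restores both properties, up to logarithmic factors. In every weighted graph of maximum degree $\Delta$, the perturbed optimum is $\varepsilon$-optimal, and deleting any vertex changes $O(\varepsilon^{-2}\log\Delta)$ of its edges in expectation. The resulting normalized statistic has variance $O(\varepsilon^{-4}N^{-1}\log^3N)$ for all distributions on all separable metric spaces. For Hölder posteriors we also obtain a central limit theorem in every finite dimension, with an explicit variance in which the dimension does not appear.

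## 1. Introduction

Divergences between class distributions measure how hard a classification problem is before any classifier is trained. Let $(\mathbf x,y)$ be a feature in a separable metric space and a label in $\{0,1\}$. Write $c_0,c_1>0$ for the priors, $p_0,p_1$ for the class distributions, $\eta(\mathbf x)=P(y=1\mid\mathbf x)$ for the posterior, and $q=\eta(1-\eta)$. The Henze–Penrose (HP) divergence is

$$D_c(p_0,p_1)=1-\frac{E\,q(\mathbf x)}{c_0c_1}.\tag{1}$$

It controls the Bayes error $P_e$ from both sides [2]:

$$\tfrac12-\tfrac12\sqrt{1-4Eq}\;\le\;P_e\;\le\;2Eq.\tag{2}$$

Yasaei Sekeh, Oselio and Hero [1] estimate (1) with Rosenbaum's cross-match statistic [3], the number of edges of a minimum weight matching that join different labels. They argue that its variance does not depend on the dimension. This is known when $p_0=p_1$, but estimation concerns $p_0\ne p_1$. For that case they rely on their Assumption 1: adding two points changes the statistic by at most a constant $k_d$.

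The obstacle is that one new point can shift an optimal matching along a very long alternating path. Section 6 shows that this really happens. Assumption 1 fails on the line, and in high dimension the variance can stay bounded away from zero. Stability alone is easy to obtain by using a poor matching. The question is whether a nearly optimal matching can be stable, whatever the geometry.

In this paper we show that it can. We add Gumbel noise to the edges, give each point a ghost partner at a random distance, and solve the perturbed problem exactly.

- **Stability (Theorems 1 and 2).** For an accuracy loss of $\varepsilon$, inserting or deleting any point of any data set changes $O(\varepsilon^{-2}\log N)$ edges in expectation. The result holds for arbitrary weighted graphs. The earlier bounds known to us are at least exponential in $1/\varepsilon$ or polynomial in $N$.
- **Variance (Theorem 3).** Every sum of bounded edge scores has variance $O(\varepsilon^{-4}N\log^3N)$, with an absolute constant and no condition on $p_0$ and $p_1$.
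- **Limit law (Theorem 4).** After the leftover points are rematched, the estimator is consistent in every separable metric space. Under mild conditions it is asymptotically normal in every finite dimension.

Section 2 reviews related work, and Section 3 defines the statistic. Section 4 proves stability. Section 5 treats divergence estimation. Section 6 gives examples and counterexamples, and Section 7 concludes.

## 2. Related Work

Henze and Penrose [5] identified the limit of the Friedman–Rafsky spanning tree statistic [4]. Bhattacharya [6] derived limit laws under alternatives for tests built on stabilizing geometric graphs. For the cross-match statistic, Arias-Castro and Pelletier [7] proved consistency in fixed dimension. Agarwal et al. [8] proved asymptotic normality after centering at the conditional mean given the pooled features. That centering removes the fluctuations of the matching itself, which are our subject. Feng [9] bounds the variance of the optimal length, which does not control other edge statistics.

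In algorithm design, the expected change of a solution under a one-element change of the input is called sensitivity. For $(1-\varepsilon)$-approximate unweighted matching on $N$ vertices, Varma and Yoshida [10] obtained an average sensitivity polynomial in $N$. Yoshida and Zhou [11] state a bound that does not grow with $N$ but is an iterated exponential in $1/\varepsilon$. The later work of Yoshida and Zhang [12] gives $\Delta^{O(1/\varepsilon)}$ for maximum degree $\Delta$, and $\sqrt N(\varepsilon^{-1}\log N)^{O(1/\varepsilon)}$ for general graphs. Theorem 1 replaces both of these by $O(\varepsilon^{-2}\log\Delta)$. Stable updates of perfect matchings on the line are studied in [13].

For matchings with random weights, Krishnan and Ray [14] use the possibility of leaving a vertex unmatched to exclude infinite disagreement paths on $\mathbb Z^d$. Lemma 2 is a quantitative relative of that idea. Lam and Sen [15] prove correlation decay for exponential weights on tree-like graphs and graphs of degree at most three. Behnezhad [16] uses random vertex weights to bound covariances between the events that vertices are matched. Gumbel perturbation of combinatorial problems appears in [17]. The collision estimate for shared exponential variables in the first half of Lemma 2 is known from consistent sampling [18]. The new step is to compare it with the probability that an alternating path ends.

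## 3. The Cross-Match Test Statistic

Consider labelled points $(\mathbf x_i,y_i)$, $i\le N$, with $N$ even and pairwise distances $D_{ij}$. Let $m=\sum_iy_i$ and $n=N-m$. A matching is *complete* if it covers every point. Let $M^*$ be a complete matching of minimum total length $L^*$. For any matching $M$ put

$$\mathcal A(M)=\sum_{\{i,j\}\in M}(y_i-y_j)^2,\qquad \widehat D(M)=1-\frac{N}{mn}\mathcal A(M).\tag{3}$$

The estimator of [1] is $\widehat D(M^*)$. The quantity $2\mathcal A/N$ estimates the upper bound in (2).

**The perturbed matching of a graph.** Take a finite graph with vertex set $V$, degrees at most $\Delta$, and edge weights $w_{uv}\in[0,1]$. For $\varepsilon\in(0,1]$ set

$$\kappa=\frac\varepsilon8,\qquad \tau=\frac{\varepsilon}{4\log(e\Delta)},\qquad K=1+\frac2{\kappa\tau}\le\frac{65\log(e\Delta)}{\varepsilon^2}.\tag{4}$$

Draw the following variables independently.

- Each edge gets a Gumbel variable $G_{uv}=-\log\xi_{uv}$, where $\xi_{uv}$ is standard exponential.
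- Each vertex gets a bonus $b_v$, equal to $0$ with probability $1-2\kappa$ and uniform on $[0,2]$ otherwise.

Define

$$\widetilde w_{uv}=w_{uv}+\tau G_{uv}-b_u-b_v.\tag{5}$$

For $S\subseteq V$, let $M(S)$ be the matching in $S$, not necessarily complete, of largest $\widetilde w$-weight. Let $W(S)$ be that weight. The matching is almost surely unique, and one call to a maximum weight matching algorithm finds it. The same noise is used for every $S$. By the *noise at $v$* we mean $b_v$ and all the variables $G_{vj}$.

**The perturbed matching of a sample.** Given a caliper $r\in(0,\infty]$, join $i$ and $j$ when $D_{ij}<r$, set $w_{ij}=1-D_{ij}/r$, and take $\Delta=N$. For finite $r$, the perturbed matching minimizes

$$\sum_{\{i,j\}\in M}(D_{ij}-r\tau G_{ij})+\sum_{i\text{ unmatched}}r\big(\tfrac12-b_i\big).$$

Thus the single ghost point of [1] is replaced by a private ghost for every point.

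The leftover points may be matched again. Fix calipers $r=r_1\le\dots\le r_T$ in advance. In round $t$, compute the perturbed matching $M_t$ of the points still unmatched, with caliper $r_t$ and fresh noise. Write

$$\mathcal M=M_1\cup\dots\cup M_T,\qquad \mathcal A=\mathcal A(\mathcal M),\qquad \widehat D=\widehat D(\mathcal M).$$

The basic case is $T=1$. By Lemma 3 below, $O(\log N)$ further rounds make $\mathcal M$ complete with high probability. The construction never looks at labels, so on that event $\mathcal A$ has Rosenbaum's exact null distribution.

## 4. Stability of the Matching

Fix $z\in S$ and let $S'=S\setminus\{z\}$. The first lemma is standard.

**Lemma 1.** *The symmetric difference $M(S)\triangle M(S')$ is empty or is a single path starting at $z$. The sets of vertices left unmatched in $S$ and in $S'$ differ in exactly one vertex.*

**Proof:** The components of the symmetric difference are alternating paths and cycles. A component that avoids $z$ can be switched in either matching, and the two changes of weight are opposite. This contradicts the uniqueness of the two optima. Since $z$ has degree at most one in the symmetric difference, the first claim follows. The unmatched sets differ in $z$ if there is no path, and in the other end of the path otherwise. $\square$

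Let $Q$ be the set of vertices of this path other than $z$, so that $|Q|=|M(S)\triangle M(S')|$. Call its last vertex the *end*. There is at most one end, however long the path is. The next lemma shows that the path cannot be much more likely to visit a vertex than to end there.

**Lemma 2.** *Let $v\in S'$, and let $P_v$ denote probability conditional on everything except the noise at $v$. Then*

$$P_v(v\in Q)\le K\,P_v(v\text{ is the end}).\tag{6}$$

**Proof:** For each neighbor $j$ of $v$ in $S$ put

$$h_j=b_j+W(S\setminus\{v\})-W(S\setminus\{v,j\})\ge0,\qquad \lambda_j=e^{(w_{vj}-h_j)/\tau}\le e^{1/\tau}.$$

These numbers do not depend on the noise at $v$. Write $\xi_j=\xi_{vj}$ and

$$H=\max_j\,(w_{vj}+\tau G_{vj}-h_j)=-\tau\log\min_j\frac{\xi_j}{\lambda_j}.$$

Comparing the options available to $v$ shows that $v$ is matched in $M(S)$ exactly when $H>b_v$. Its partner is then the maximizing $j$.

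Define $\lambda_j'$ and $H'$ in the same way for $S'$, with $\lambda'_z=0$ if $z$ is a neighbor of $v$. An empty maximum is $-\infty$. Let

$$\overline\lambda_j=\max(\lambda_j,\lambda'_j),\qquad \underline\lambda_j=\min(\lambda_j,\lambda'_j),$$

and let $\Lambda,\Lambda',\overline\Lambda$ be the sums of $\lambda_j,\lambda'_j,\overline\lambda_j$. Finally put

$$\delta=\sum_j|\lambda_j-\lambda_j'|=2\overline\Lambda-\Lambda-\Lambda',\qquad I=\int_0^1e^{-\overline\Lambda s}\,ds.$$

*Passing through $v$.* The vertex $v$ is interior to the path when it is matched in both matchings, to different partners. Since $b_v\ge0$, this requires the event $B=\{\min_j\xi_j/\overline\lambda_j<1\}$, which has probability $\overline\Lambda I$. Consider the events

$$B_j=\Big\{\xi_j/\underline\lambda_j<1\ \text{ and }\ \xi_j/\underline\lambda_j<\xi_i/\overline\lambda_i\text{ for all }i\ne j\Big\}.$$

They are disjoint subsets of $B$. On $B_j$ the index $j$ attains both $H$ and $H'$, so $v$ is not interior. Moreover

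$$P_v(B_j)=\int_0^1\underline\lambda_j\,e^{-s(\underline\lambda_j+\overline\Lambda-\overline\lambda_j)}ds\ge\underline\lambda_jI.$$

Therefore

$$P_v(v\text{ is interior})\le\Big(\overline\Lambda-\sum_j\underline\lambda_j\Big)I=\delta I.\tag{7}$$

*Ending at $v$.* The vertex $v$ is the end when exactly one of $H,H'$ exceeds $b_v$. Fix $b_v=\theta$ and let $s=e^{-\theta/\tau}$. The event $H\le\theta$ says that $\xi_j\ge\lambda_js$ for all $j$, and similarly for $H'$. So the probability that exactly one of them exceeds $\theta$ is

$$e^{-\Lambda s}+e^{-\Lambda's}-2e^{-\overline\Lambda s}\ \ge\ \delta s\,e^{-\overline\Lambda s},$$

where we used $e^x-1\ge x$.

The law of $b_v$ has density $\kappa$ on $(0,2]$. Let $s_0=e^{-2/\tau}$. Changing variables, and then using that the integrand decreases,

$$P_v(v\text{ is the end})\ge\kappa\tau\delta\int_{s_0}^1e^{-\overline\Lambda s}ds\ge\kappa\tau\delta\,e^{-\overline\Lambda s_0}(1-s_0)\,I.$$

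By (4), $\overline\Lambda s_0\le\Delta e^{-1/\tau}\le e^{-4}$ and $s_0\le e^{-8}$. Hence

$$P_v(v\text{ is the end})\ge\tfrac12\kappa\tau\,\delta I.\tag{8}$$

Combining (7) and (8) proves (6). $\square$

**Theorem 1.** *Take any graph with degrees at most $\Delta$ and weights in $[0,1]$. Let $\nu$ be the largest number of edges in a matching. Then, for every vertex $z$:*

*(a) $E\,w(M(V))\ge\max_Mw(M)-\varepsilon\nu$.*

*(b) $E\,|M(V)\triangle M(V\setminus\{z\})|\le K\le65\,\varepsilon^{-2}\log(e\Delta)$.*

*(c) The symmetric difference reaches graph distance $\ell\ge1$ from $z$ with probability at most $Ke^{-(\ell-1)/K}$.*

**Proof:** (a) Let $M^\circ$ maximize $w$. Since $EG_{uv}>0$ and $Eb_v=2\kappa$,

$$EW(V)\ge E\,\widetilde w(M^\circ)\ge w(M^\circ)-4\kappa\nu.$$

The $2\nu$ vertices of a largest matching form a set $C$ that meets every edge. Thus

$$W(V)\le w(M(V))+\tau\sum_{v\in C}\max_jG_{vj}^+.$$

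The maximum of $k$ independent Gumbel variables has the law of $G+\log k$, and $EG^+\le1$. The total expected loss is therefore at most $4\kappa\nu+2\nu\tau\log(e\Delta)=\varepsilon\nu$.

(b) Take expectations in (6) and sum over $v$. There is at most one end, so $E|Q|\le K$.

(c) Let $a_\ell$ be the probability that $Q$ contains a vertex at distance $\ell$ from $z$, and let $\sigma_\ell=\sum_{k\ge\ell}a_k$. Sum (6) over the vertices at distance at least $\ell$. A path that ends among them has reached distance $\ell$, so $\sigma_\ell\le Ka_\ell$. It follows that $\sigma_1\le K$ and $\sigma_{\ell+1}=\sigma_\ell-a_\ell\le(1-1/K)\sigma_\ell$. Since $a_\ell\le\sigma_\ell$, the claim follows. $\square$

For $w\equiv1$, part (a) is a $(1-\varepsilon)$-approximation of maximum matching in expectation. Two graphs that differ only in edges at $z$ agree once $z$ is deleted. The sensitivity to deleting an edge is therefore at most $2K$, which is the bound announced in Section 2.

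We now return to samples. For finite $r$, measure the quality of a matching by

$$C_r(M)=\sum_{\{i,j\}\in M}\min(D_{ij},r)+\frac r2\,\#\{\text{unmatched points}\}.$$

When data sets of different sizes are compared, $\Delta=N$ is a common upper bound on their sizes, and shared points keep their noise.

**Theorem 2.** *For every data set in every metric space,*

$$E\,C_r(\mathcal M)\le\min_MC_r(M)+\tfrac12\varepsilon rN\le L^*+\tfrac12\varepsilon rN.\tag{9}$$

*Inserting or deleting any one point changes at most $TK$ edges of $\mathcal M$ in expectation. In particular, the noise average $\overline{\mathcal A}=E[\mathcal A\mid\text{data}]$ satisfies the inequality in Assumption 1 of [1], with $2TK$ in place of $k_d$.*

**Proof:** We have $C_r(M)=r\big(N/2-\sum_M(1-D_{ij}/r)^+\big)$, so adding edges never increases $C_r$. Applying Theorem 1(a) to the first round gives (9).

Next, run the procedure with and without the given point. By Lemma 1 and induction, the two inputs to each round differ in exactly one point. Those inputs are independent of the noise of that round. So Theorem 1(b) applies to each round, and the bounds add. $\square$

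For a random sample, take $r=EL^*/(\gamma N)$ and $\varepsilon=\gamma^2$ with $\gamma\le1$. The first round then has expected length at most $(1+\gamma)EL^*$, and it leaves at most $3\gamma N$ points unmatched on average.

## 5. HP-Divergence Estimation

The Efron–Stein inequality would require the second moment of the path length, and Theorem 1 gives only the first. We use instead the conditional form of Lemma 2, revealing the points in random order.

**Theorem 3.** *Let the labelled points be independent, with arbitrary laws on a separable metric space. Let $f$ be a symmetric measurable function of two labelled points, with $|f|\le1$ on pairs at distance less than $r_t$. Then $F=\sum_{\{i,j\}\in M_t}f\big((\mathbf x_i,y_i),(\mathbf x_j,y_j)\big)$ satisfies*

$$\operatorname{Var}F\le5K^2N\log(eN).\tag{10}$$

*Consequently, for an absolute constant $C$ and all $\lambda>0$,*

$$\operatorname{Var}\Big(\frac{\mathcal A}N\Big)\le\frac{C\,T^2\log^3(eN)}{\varepsilon^4N},\qquad P\big(|\overline{\mathcal A}-E\mathcal A|\ge\lambda TK\sqrt N\big)\le2e^{-\lambda^2/2}.\tag{11}$$

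**Proof:** Choose a uniformly random order of the indices, independently of everything else. Let $\mathcal F_i$ be generated by the order and by the following variables, for all rounds: the first $i$ labelled points, their bonuses, and the Gumbel variables of pairs among them. Since $F$ is independent of the order,

$$\operatorname{Var}F=\sum_{i=1}^NEd_i^2,\qquad d_i=E[F\mid\mathcal F_i]-E[F\mid\mathcal F_{i-1}].$$

Let $z$ be the $i$th index, and let $F'$ be the statistic computed without $z$. It does not involve the variables revealed at step $i$, so $E[F'\mid\mathcal F_i]=E[F'\mid\mathcal F_{i-1}]$. Hence $d_i=Y-E[Y\mid\mathcal F_{i-1}]$, where $Y=E[F-F'\mid\mathcal F_i]$.

The two inputs to round $t$ differ in one point. Let $Q$ be the corresponding set from Section 4. Then $z\notin Q$, $|F-F'|\le|Q|$ and $E|Q|\le K$. Thus

$$\|d_i\|_2\le\big\|E[\,|Q|\mid\mathcal F_i]\big\|_2.\tag{12}$$

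For $i<N$, let $U$ be the set of the last $N-i$ indices, and let $\theta=(N-i)/(N-1)$. Given $z$ and $Q$, the set $U$ is a uniform subset of the other indices of that size. So $|Q\cap U|$ is hypergeometric, and

$$E|Q\cap U|\le\theta K,\qquad E\big(|Q\cap U|-\theta|Q|\big)^2\le\theta E|Q|\le\theta K.\tag{13}$$

For $v\in U$, none of the round-$t$ noise at $v$ has been revealed in $\mathcal F_i$, and the inputs to round $t$ do not depend on it. Summing (6) over those $v\in U$ that belong to both inputs gives

$$Z:=E[\,|Q\cap U|\mid\mathcal F_i]\le K\quad\text{almost surely}.$$

Therefore $EZ^2\le K\,EZ\le\theta K^2$. Together with (12) and (13), this yields

$$\|d_i\|_2\le\theta^{-1}\big(\sqrt{\theta K^2}+\sqrt{\theta K}\big)\le2K/\sqrt\theta.$$

For the last step, $Ed_N^2\le E|Q|^2\le NK$. Hence

$$\operatorname{Var}F\le4K^2\sum_{i<N}\frac{N-1}{N-i}+NK\le5K^2N\log(eN).$$

Adding the standard deviations of the $T$ rounds gives the first part of (11). By Theorem 2, replacing one labelled point changes $\overline{\mathcal A}$ by at most $2TK$. The second part is then McDiarmid's bounded differences inequality. $\square$

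To identify the limit of the estimator, we need to know that few points are left over. Let $n_t$ be the number of points unmatched after round $t$, with $n_0=N$.

**Lemma 3.** *Fix a data set in which all but $u$ points lie in $J$ sets of diameter at most $\rho$.*

*(a) If $r_t\ge2\rho$, then $En_t\le J+u+1+\frac\varepsilon4En_{t-1}$.*

*(b) Suppose the calipers begin $r,2r,4r,\dots$ and keep doubling until they exceed $1$. Suppose also that $r\le2\rho$ and $2^{s+1}\rho\le1$ for an integer $s\ge1$. Then the rounds with caliper at most $2^{s+1}\rho$ leave at most $2(J+u+1)+N(\varepsilon/4)^s$ points unmatched in expectation.*

*(c) If the last $\lceil3\log_2N\rceil$ calipers are infinite, then $\mathcal M$ is complete with probability $1-O(N^{-2})$.*

**Proof:** Call a pair *bad* in a given round if $\tau G_{ij}\le-\frac12$. By (4), this has probability at most $e^{-N^2}$, so the expected number of bad pairs is less than one.

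(a) Suppose two points of one set both have bonus zero and both remain unmatched. Then $w_{ij}\ge\frac12$ and $\widetilde w_{ij}\le0$, so the pair is bad. Thus $n_t$ is at most $J+u$, plus the number of bad pairs, plus the number of input points with positive bonus. The last number has mean $\frac\varepsilon4En_{t-1}$.

(b) At least $s$ calipers lie in $[2\rho,2^{s+1}\rho]$. Iterate (a) over them.

(c) With an infinite caliper all weights equal one. The argument for (a) gives $n_t\le1+X$, where $X$ counts bad pairs and positive bonuses. Since $n_t$ is even, $n_t\le2X$. So $En_t\le\frac12En_{t-1}+N^2e^{-N^2}$, and iteration gives $En_T=O(N^{-2})$. $\square$

**Theorem 4.** *Let the labelled points be i.i.d. from a fixed law on a separable metric space. Let the calipers double as in Lemma 3(b), with $r=r(N)\to0$.*

*(a) $\widehat D\to D_c(p_0,p_1)$ in probability.*

*(b) Suppose that $\eta$ is Hölder continuous with some exponent $\beta>0$. Suppose that, for some $a>0$, all but $o(N^{-1/2})$ of the feature distribution can be covered by $o(\sqrt N)$ sets of diameter at most $N^{-a}$. Let $r\le N^{-a}$, $\varepsilon\to0$ and $T/\varepsilon=N^{o(1)}$. Put $D_N=1-E\mathcal A/(Nc_0c_1)$. Then $D_N\to D_c$ and*

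$$\sqrt N\,(\widehat D-D_N)\Rightarrow\mathcal N(0,\sigma^2),$$

*where*

$$\sigma^2=\frac{\operatorname{Var}\big[(y-\eta(\mathbf x))^2-(1-D_c)(c_0-c_1)\,y\big]+2E\,q(\mathbf x)^2}{(c_0c_1)^2}.\tag{14}$$

The covering condition holds in $\mathbb R^d$, for every $d$, when $E\|\mathbf x\|^p<\infty$ for some $p>d$. To see this, cover the ball of radius $N^b$ with $1/(2p)<b<1/(2d)$, and take $a$ small. The variance (14) depends only on the law of $\eta(\mathbf x)$. When $p_0=p_1$ it equals $2$, in agreement with [3].

**Proof:** Write $\eta_i=\eta(\mathbf x_i)$ and $\zeta_i=y_i-\eta_i$. Then

$$(y_i-y_j)^2=\zeta_i^2+\zeta_j^2-2\zeta_i\zeta_j+R_{ij},\qquad|R_{ij}|\le5|\eta_i-\eta_j|,\tag{15}$$

where $R_{ij}=(\eta_i-\eta_j)^2+2(\eta_i-\eta_j)(\zeta_i-\zeta_j)$. Let $\mathcal G$ be generated by the features and all the noise. The matching is $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_i$ are independent and centered, with variances $q(\mathbf x_i)$.

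(a) By separability, for each $\rho>0$ finitely many sets of diameter at most $\rho$ carry all but an arbitrarily small part of the mass. Apply Lemma 3(b) with $s$ large and then $\rho$ small. For each fixed $\gamma>0$, it shows that the expected number of points that are unmatched, or matched at distance above $\gamma$, is $o(N)$.

Let $g$ be bounded and Lipschitz. Each point lies in at most one edge, so

$$\limsup_N\frac1N\,E\sum_{\mathcal M}|\eta_i-\eta_j|\le E|\eta(\mathbf x)-g(\mathbf x)|.$$

Such functions $g$ are dense in $L^1$, so the left side is zero. Also $\sum_{\mathcal M}\zeta_i\zeta_j$ has mean zero and variance at most $N$. Summing (15) and using the law of large numbers gives $\mathcal A/N\to E\zeta_1^2=Eq$ in probability. By (1), this proves (a). Since $\mathcal A/N$ is bounded, it also gives $D_N\to D_c$.

(b) Apply Lemma 3(b) with $\rho=N^{-a}$ and $s=\lfloor\frac a2\log_2N\rfloor$. Let $\mathcal M'$ be the union of the rounds with caliper at most $2N^{-a/2}$. Since $\varepsilon\to0$, we have $N(\varepsilon/4)^s\to0$. So $\mathcal M'$ misses $o(\sqrt N)$ points in expectation.

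On pairs at distance less than $2N^{-a/2}$ we have $|R_{ij}|=O(N^{-a\beta/2})$. Applying (10) round by round gives

$$\operatorname{Var}\sum_{\mathcal M'}R_{ij}=O\big(T^2K^2N^{1-a\beta}\log N\big)=o(N).$$

Hence

$$\mathcal A-E\mathcal A=\sum_i(\zeta_i^2-Eq)-2\sum_{\mathcal M'}\zeta_i\zeta_j+o_P(\sqrt N).$$

Put $\psi_i=\zeta_i^2-(1-D_c)(c_0-c_1)y_i$. Expanding (3) around $m/N=c_1$ gives

$$-c_0c_1N(\widehat D-D_N)=\sum_i(\psi_i-E\psi_i)-2\sum_{\mathcal M'}\zeta_i\zeta_j+o_P(\sqrt N).\tag{16}$$

Given $\mathcal G$, the main term of (16) is a sum of independent bounded variables, one for each edge of $\mathcal M'$ and each missed point. The product $\zeta_i\zeta_j$ is conditionally uncorrelated with $\psi_i$ and $\psi_j$. The conditional variance divided by $N$ is therefore

$$\frac1N\sum_i\operatorname{Var}(\psi_i\mid\mathbf x_i)+\frac4N\sum_{\mathcal M'}q(\mathbf x_i)q(\mathbf x_j)\ \longrightarrow\ E\operatorname{Var}(\psi_1\mid\mathbf x_1)+2Eq^2$$

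in probability. By the Lindeberg theorem, after conditional centering and division by $\sqrt N$, the conditional characteristic function converges in probability to that of a normal law with this variance.

The conditional mean is $\sum_i(E[\psi_i\mid\mathbf x_i]-E\psi_i)$. It is $\mathcal G$-measurable and obeys the ordinary central limit theorem, with variance $\operatorname{Var}E[\psi_1\mid\mathbf x_1]$. The two limits are therefore independent, and their variances add to the numerator of (14). $\square$

## 6. Examples

The first two examples show that the exact optimum $M^*$ has neither the stability of Theorem 2 nor the variance bound of Theorem 3.

**Example 1: Assumption 1 fails on the line.** Take the points $1,\dots,N$ with labels $0,0,1,1,0,0,\dots$. Then $M^*=\{\{1,2\},\{3,4\},\dots\}$ and $\mathcal A(M^*)=0$. After the points $0$ and $N+1$ are added, $M^*=\{\{0,1\},\{2,3\},\dots\}$ and $\mathcal A(M^*)\ge N/2-1$.

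The same pair of paths, with about $1/(4\varepsilon)$ vertices, gives the familiar lower bound $\Omega(1/\varepsilon)$ on the sensitivity of any $(1-\varepsilon)$-approximate rule. Such a rule must return the complete matching of each path with probability at least $3/4$. So the polynomial dependence on $1/\varepsilon$ in Theorem 1 cannot be avoided.

**Example 2: the variance need not decay.** *There are laws on $\mathbb R^{d(N)}\times\{0,1\}$, with $c_1\to\frac12$, whose i.i.d. samples satisfy $\liminf_N\operatorname{Var}(\mathcal A(M^*)/N)>0$.*

Let $k=\lfloor\sqrt N/10\rfloor$. Form a graph $\Gamma$ from $k$ groups of $N^3$ vertices. Join all pairs in consecutive groups, and all pairs within group $k$. Let $B$ be its adjacency matrix. For small $\alpha>0$, the matrix $\mathrm{Id}+\alpha B$ is a Gram matrix. This places the vertices in Euclidean space, with squared distance $2-2\alpha$ between adjacent vertices and $2$ between the others.

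Choose group $g=1$ with probability $1/(2k-1)$, and each other group with probability $2/(2k-1)$. Draw a uniform point of the chosen group and give it the label $\lfloor g/2\rfloor\bmod2$. Groups $t$ and $t+1$ have different labels exactly when $t$ is odd. The $N$ sample points are distinct with probability $1-o(1)$.

Let $N_t$ be the number of sample points in group $t$. Put $\phi_0=0$ and $\phi_t=N_t-\phi_{t-1}$. Then $E\phi_t=N/(2k-1)\ge5\sqrt N$ for $1\le t\le k$.

List the odd groups before the even ones, and let $F_N$ and $F$ be the empirical and true distribution functions in that order. Each $\phi_t/N$ is a signed sum of at most three values of $F_N$, so $|\phi_t-E\phi_t|\le3N\|F_N-F\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that $P(\sqrt N\|F_N-F\|_\infty>x)\le2e^{-2x^2}$. Taking $x=5/3$, all the $\phi_t$ are nonnegative with probability at least $0.99$.

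Suppose this holds and the points are distinct. Since $\phi_k=N-2\sum_{t<k}\phi_t$ is even, the sample has a complete matching inside $\Gamma$, and $M^*$ must be one. Every such matching has exactly $\phi_t$ edges between groups $t$ and $t+1$. Writing $g_i$ for the group of point $i$, we get

$$\mathcal A(M^*)=\sum_{t<k,\ t\text{ odd}}\phi_t=\sum_{i=1}^Nh(g_i),\qquad h(g)=(-1)^{g+1}\#\{t\text{ odd}:g\le t<k\}.$$

Here $|h|\le k$, $Eh\to\frac14$ and $\operatorname{Var}h\sim k^2/12$. By the Lindeberg theorem, $N^{-1}\sum_ih(g_i)\Rightarrow\mathcal N(\frac14,\frac1{1200})$. For large $N$ this variable equals $\mathcal A(M^*)/N$ with probability at least $0.98$, which proves the claim. $\square$

**Example 3: in fixed dimension the perturbation costs nothing to first order.** Let the points lie in $[0,1]^d$ with $d\ge2$, and let $r\le1$. Double the calipers until they exceed $\sqrt d$, then finish as in Lemma 3(c).

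The edges after the first round have total length at most $\sum_tr_tn_t$, where the sum is over finite calipers. Lemma 3(a) gives $En_t\le O_d(r_t^{-d})+\frac\varepsilon4En_{t-1}$. Multiplying by $r_t$, summing, and using (9), we obtain

$$E\sum_{\mathcal M}D_{ij}\le L^*+\varepsilon rN+O_d(r^{1-d}).$$

Take $r=N^{-1/d}\log N$ and $\varepsilon=\log^{-2}N$. The excess length is then $o(N^{1-1/d})$, while $L^*$ has order $N^{1-1/d}$ for a sample from a density. These parameters meet the conditions of Theorem 4(b). So one matching is complete with high probability, has asymptotically minimal length, and gives the limit law (14) for every Hölder posterior.

## 7. Conclusion

The exact cross-match statistic is dimension-independent under the null hypothesis, but not under alternatives. A small random perturbation gives stability and variance bounds that are uniform over all metric spaces and all distributions. Both follow from one inequality: an alternating path visits a vertex at most $K$ times as often as it ends there.

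The positive results concern the perturbed matching, and they control fluctuations rather than the bias $D_N-D_c$, which still depends on the dimension. We do not know whether the logarithmic factors are necessary, or where between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ the optimal sensitivity lies.
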